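# Oracle Complexity of Approximate Newton with a Discontinuous Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye, Luo and Zhang showed that momentum reduces the local iteration count of approximate Newton methods to its square root when the Hessian is Lipschitz. We determine what remains of this gain for $\mu$-strongly convex objectives with condition number $\kappa$ whose gradient is only strongly semismooth, as with squared hinge losses. Exact Newton still converges quadratically on this class. We consider all algorithms that query values, gradients and a Hessian with worst-case error, in exact arithmetic and unrestricted dimension.

If the error is at most $\delta$ in norm and $\kappa$ is unrestricted, the best local contraction per query is exactly $\delta/\sqrt{\delta^2+\mu^2}$, with or without randomization. A regularized Newton step without momentum attains it. For $\delta\ge\mu$, the count is therefore of order $(\delta/\mu)^2$ instead of $(\delta/\mu)^{1/2}$. If the Hessian is known up to a spectral factor $K\in[2,\kappa]$, then up to logarithmic factors the count is $\sqrt\kappa$ for deterministic algorithms and $\sqrt K+\kappa^{1/3}$ for randomized ones, instead of $\sqrt K$. One exact Newton step solves each of our hard instances. The instances for deterministic algorithms are ridge-regularized sums of squared hinge losses.

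**Keywords:** Approximate Newton, Semismoothness, Oracle Lower Bounds, Acceleration

## 1. Introduction

Training a model often amounts to solving

$$\min_{x\in\mathbb R^d}F(x),$$

where $F$ is an average of many losses, is $\mu$-strongly convex and has an $L$-Lipschitz gradient. Approximate Newton methods pair the exact gradient with a cheap surrogate for the Hessian, obtained for instance by sub-sampling. Their analysis usually rests on one of two guarantees for the surrogate: an additive error $\delta$, or a spectral factor $K=1/(1-\eta)$.

Ye et al. (2020) added Nesterov's momentum to these methods. Near the minimizer, their scheme needs $O(\sqrt K\log(1/\epsilon))$ iterations. Its regularized sub-sampled version, ARSSN, needs $O(\sqrt{1+\delta/\mu}\,\log(1/\epsilon))$. These exponents cannot be lowered, since a multiple of the identity is a valid surrogate for the classical worst-case quadratic.

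One may instead hope to improve the hypothesis. The analysis assumes a Lipschitz Hessian near the minimizer, whereas Newton's method itself needs only a strongly semismooth gradient (Qi and Sun, 1993). The difference is relevant to smoothed support vector machines, one of the motivating examples of Ye et al. With the squared hinge loss, the Hessian can jump at the minimizer when a sample lies on the margin.

We show that the accelerated rates do not extend to this class, and we find the rates that replace them. Our contributions are the following.

- For additive error and unrestricted $\kappa=L/\mu$, the minimax local contraction is exactly $\delta/\sqrt{\delta^2+\mu^2}$ per query. It is attained by a Newton step with regularizer $\delta^2/\mu$. Momentum, memory and randomization give no worst-case improvement (Theorems 1–3).
- For relative error $\eta$ and $\kappa\ge64$, the best deterministic local contraction is $(1+\Theta(1/(\eta\sqrt\kappa)))^{-1}$ per query. A Hessian accurate to one percent thus saves only a constant factor over accelerated gradient descent, even on squared hinge objectives (Theorem 5).
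- For $2\le K\le\kappa$, the randomized local complexity is $\sqrt K+\kappa^{1/3}$ up to logarithmic factors (Theorem 6).

In all lower bounds, the Hessian error is adversarial within its tolerance and the dimension grows with the number of queries.

**Organization.** Section 2 fixes the function class and the oracle. Sections 3 and 4 treat additive and relative errors, and Section 5 concludes. The appendices prove the theorems in order.

### 1.1. Related Work

Ye et al. (2017, 2020) analyze approximate Newton methods when the Hessian is continuous near the minimizer. For convex functions with Lipschitz Hessian and additive error, the global complexity is of order $\sqrt{\delta/\epsilon}+\epsilon^{-2/7}$ (Agafonov et al., 2024; Chen et al., 2026), so the square root of $\delta$ is optimal there.

In the semismooth setting, Martínez and Qi (1995) proved local convergence of inexact Newton methods for sufficiently small errors. Milzarek et al. (2019) and Dvurechensky et al. (2026) obtain superlinear convergence with growing samples, and Alphonse et al. (2026) study lazy Hessian updates. These are guarantees for particular methods. We know of no earlier oracle lower bound for semismooth problems with inexact Hessians.

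Two lower bounds are close in spirit. Arjevani and Shamir (2017) showed that exact Hessians do not help deterministic methods when no Hessian regularity is assumed. On our instances, one exact Hessian suffices. Guille-Escuret et al. (2022) showed that gradient descent is exactly optimal under a restricted secant inequality and an error bound. Their rate also has a squared ratio of constants, but it concerns first-order methods on a class containing nonconvex functions. The contraction argument in Theorem 1 is of the kind used for forward–backward splitting (Chen and Rockafellar, 1997).

Our proofs borrow several tools. The resisting oracle and the tridiagonal quadratic are classical (Nemirovski and Yudin, 1983; Nesterov, 2018). The rotation argument follows the reduction to block Krylov methods (Chewi et al., 2023; Dereziński et al., 2026), and Lemma 12 builds on the Wishart decomposition of Braverman et al. (2020). Prescribing derivatives through fast oscillations goes back to Nash (1954) and Alberti (1991). Lemma 11 is a form of affine approximation of Lipschitz maps (Bates et al., 1999), which we combine with Hessian averaging (Na et al., 2023).

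## 2. Notation and Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_A=\sqrt{v^TAv}$, and $z_+=\max\{z,0\}$. The minimizer of $F$ is $x^*$. Algorithms start at $x_0=0$, and $R=\|x_0-x^*\|$. The set $\partial^2F(x)$ is Clarke's generalized Jacobian of $\nabla F$, that is, the convex hull of the limits of Hessians at points tending to $x$.

### 2.2. Assumptions

**Assumption 1** $F$ is $\mu$-strongly convex.

**Assumption 2** $\nabla F$ is $L$-Lipschitz.

**Assumption 3** For all $x$ and all $G\in\partial^2F(x)$,
$$\|\nabla F(x)-G(x-x^*)\|\le\gamma\|x-x^*\|^2 .$$

Assumption 3 is strong semismoothness at $x^*$, in the form used to prove quadratic convergence of Newton's method. A Lipschitz Hessian implies it. If it holds near $x^*$, then by Assumption 2 it holds everywhere with a larger $\gamma$.

We call $F$ *conic* if $e\mapsto F(x^*+e)-F(x^*)$ is positively homogeneous of degree two. Euler's identity then gives Assumption 3 with $\gamma=0$, so an exact Newton step from any point lands on $x^*$. A *hinge objective* is a function
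$$F(x)=c+\frac\mu2\|x\|^2+\sum_{i=1}^n(a_i^Tx-b_i)_+^2$$
with arbitrary $c$, $a_i$ and $b_i$. It agrees with a conic function near $x^*$, and so satisfies Assumption 3.

### 2.3. The Oracle

A query at $x$ returns $F(x)$, $\nabla F(x)$ and a symmetric matrix $H(x)$, where $H$ is a Borel function. Let $G=\nabla^2F(x)$ where this exists, and let $G$ be some element of $\partial^2F(x)$ elsewhere. We consider two guarantees, with $\delta>0$ and $0<\eta<1$:
$$\|H(x)-G\|\le\delta,\tag{A}$$
$$(1-\eta)H(x)\preceq G\preceq H(x).\tag{R}$$

Guarantee (A) is the concentration bound used in the analysis of ARSSN. Guarantee (R) is Condition (4) of Ye et al. (2020) for a deterministic surrogate. We put $K=1/(1-\eta)$.

An algorithm knows $d$ and all the constants above. It makes $T\ge1$ adaptive queries by arbitrary measurable rules and outputs a point $\hat x$. Every hard instance below satisfies Assumptions 1 and 2 and is conic. By rescaling, the lower bounds therefore hold arbitrarily close to the minimizer.

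## 3. Additive Errors

Define
$$\rho_*=\frac{\delta}{\sqrt{\delta^2+\mu^2}}.$$
This rate is reached by the regularized step below. Its regularizer is $\delta^2/\mu$, while that of ARSSN is of order $\delta$.

**Theorem 1** *Under Assumptions 1–3 and (A), the point $x^+=x-\big(H(x)+\frac{\delta^2}{\mu}I\big)^{-1}\nabla F(x)$ satisfies*
$$\|x^+-x^*\|\le\rho_*\|x-x^*\|+\frac{4\gamma}{3\mu}\|x-x^*\|^2.$$

When $\kappa$ is large, no deterministic algorithm does better, even on hinge objectives.

**Theorem 2** *Let $0<\beta\le1$, $\rho=\big(1+(1+\beta)^2\mu^2/\delta^2\big)^{-1/2}$ and $\kappa\ge84/(\beta(1-\rho)^2)$. Let $N>T$ and $d=N+T+1$. For every deterministic algorithm there are a conic hinge objective with $O(dT)$ terms and an oracle satisfying (A) such that*
$$\|\hat x-x^*\|\ge\sqrt{1-T/N}\;\rho^T R.$$
*The objective is quadratic in a neighborhood of each query.*

The proof gives the algorithm the values and gradients of a hard tridiagonal quadratic. Euler's identity constrains the Hessian at $x$ only in the direction $x-x^*$. Hinge terms can therefore switch off the unexplored part of the quadratic in thin cones around the queries. The Hessian retains a coupling to the unexplored coordinates of norm about $\mu\rho/\sqrt{1-\rho^2}$, and the oracle can erase this coupling when $\rho<\rho_*$.

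On general conic objectives the same rate binds randomized algorithms.

**Theorem 3** *For all $\mu,\delta,T$ and $0<\beta<1$ there are $d$ and $L$ with the following property. For every randomized algorithm there are a conic objective, infinitely differentiable away from $x^*$, and an oracle satisfying (A) such that*
$$\|\hat x-x^*\|\ge(1-\beta)\rho_*^T R$$
*with probability at least $1-\beta$.*

**Remark 4** *Over conic objectives with $d$ and $L$ unrestricted, the minimax value of $\mathbb E\|\hat x-x^*\|/R$ is exactly $\rho_*^T$ for every $T$. For fixed $\kappa\ge525$, $\delta\ge\mu$ and $\epsilon\le1/2$, the deterministic complexity of reaching distance $\epsilon R$ on conic objectives is*
$$\Theta\big(\min\{\delta^2/\mu^2,\sqrt\kappa\}\log(1/\epsilon)\big).$$
*The upper bound follows from Theorem 1 and restarted accelerated gradient descent. For the lower bound, apply Theorem 2 with $\beta=1$, $N=2T$ and tolerance $\delta_1=\min\{\delta,\mu(\kappa/525)^{1/4}\}$. Here $1-\rho\ge0.4\mu^2/\delta_1^2$ and $\log(1/\rho)\le2\mu^2/\delta_1^2$.*

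## 4. Relative Errors

With a continuous Hessian, (R) yields a local rate that does not depend on $\kappa$. Under Assumption 3 this is no longer possible.

### 4.1. Deterministic Algorithms

**Theorem 5** *(a) Suppose that Assumptions 1–3 and (R) hold and $\gamma R\le2\eta^2\mu$. Alternating accelerated gradient descent with single approximate Newton steps gives*
$$\|\hat x-x^*\|\le2\Big(1+\frac1{32\eta\sqrt\kappa}\Big)^{-T}R.$$

*(b) Let $\kappa\ge64$ and $d=3T+1$. For every deterministic algorithm there are a conic hinge objective with $O(T^2)$ terms and an oracle satisfying (R) such that*
$$\|\hat x-x^*\|\ge\frac1{\sqrt2}\Big(1+\frac{30}{\eta\sqrt\kappa}\Big)^{-T}R.$$

A deterministic rate independent of $\kappa$ thus requires $\eta=O(\kappa^{-1/2})$. In particular, part (b) applies to accelerated approximate Newton with any choice of momentum.

### 4.2. Randomized Algorithms

Under (R), randomization does help. On most very small cubes the gradient is nearly affine, and the Hessians at random points of the cube are unbiased samples of its slope. Balancing the number of samples against the number of preconditioned iterations gives a cube root, which is optimal.

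**Theorem 6** *(a) Suppose that Assumptions 1–3 and (R) hold, and let $0<\epsilon,\zeta\le1/2$. There is a randomized algorithm that makes*
$$O\Big(\big(\sqrt K+(\kappa\log(d/\zeta))^{1/3}\big)\log(\kappa/\epsilon)\Big)$$
*queries and attains $\|\hat x-x^*\|\le\epsilon R+2\gamma R^2/\mu$ with probability at least $1-\zeta$. On hinge objectives, $O(\sqrt K\log(\kappa/\epsilon))$ queries suffice.*

*(b) There is an absolute constant $c>0$ such that the following holds in some dimension $d=O(T)$ whenever*
$$T\le c\max\Big\{\sqrt{\min\{K,\kappa\}},\ \big(\eta^2\kappa/\log^2(2\kappa)\big)^{1/3}\Big\}.$$
*For every randomized algorithm there are a conic objective and an oracle satisfying (R) such that $\|\hat x-x^*\|\ge cR$ with probability at least $1/2$.*

| Guarantee | Lipschitz Hessian (Ye et al., 2020) | Assumption 3, deterministic | Assumption 3, randomized |
|---|---|---|---|
| (A), $\delta\ge\mu$, $\kappa$ unrestricted | $\sqrt{\delta/\mu}$ | $(\delta/\mu)^2$ | $(\delta/\mu)^2$ |
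| (R), $2\le K\le\kappa$ | $\sqrt K$ | $\sqrt\kappa$ | $\sqrt K+\kappa^{1/3}$ |

Table 1: Local query complexity, omitting logarithms of $\kappa$, $d$ and $1/\epsilon$.

**Remark 7** *The algorithm of Theorem 6(a) uses extremely small difference steps. Its purpose is to show that part (b) is tight for $2\le K\le\kappa$. Since (A) implies (R) for $H+\delta I$ with $K=1+2\delta/\mu$, it also shows that for large $\delta/\mu$, Theorem 3 cannot hold with $\kappa$ much smaller than $(\delta/\mu)^6$, up to logarithms. None of our lower bounds applies if exact Hessian–vector products are available, since the Newton system can then be solved iteratively.*

## 5. Conclusion

Continuity of the Hessian at the minimizer is dispensable for Newton's method, but the accelerated rates of approximate Newton depend on it. With worst-case additive errors and unrestricted $\kappa$, a regularized step without momentum is exactly optimal. With relative errors, a polynomial dependence on $\kappa$ returns. We have not determined the randomized complexity for small $\eta$, or under (A) for a given $\kappa$. Unbiased random errors may also permit better rates.

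## Appendix A. Proof of Theorem 1

Put $\alpha=\delta^2/\mu$, $e=x-x^*$ and $D=H-G$, where $H=H(x)$. We have
$$H+\alpha I\succeq(\mu-\delta+\delta^2/\mu)I\succeq\tfrac34\mu I.$$
Let $p=(H+\alpha I)^{-1}Ge$ and $z=e-p$. By Assumption 3, $x^+-x^*$ is within $\frac{4\gamma}{3\mu}\|e\|^2$ of $z$.

The definition of $p$ gives $(D+\alpha I)p=Gz$, so $\alpha z^Tp\ge\mu\|z\|^2-\delta\|z\|\|p\|$. Hence
$$\|e\|^2\ge\Big(1+\frac{2\mu}\alpha\Big)\|z\|^2-\frac{2\delta}\alpha\|z\|\|p\|+\|p\|^2\ge\Big(1+\frac{2\mu}\alpha-\frac{\delta^2}{\alpha^2}\Big)\|z\|^2=\frac{\|z\|^2}{\rho_*^2}.$$
■

## Appendix B. Proof of Theorem 2

### B.1. The Chain

Fix $0<\rho<1$, $\nu>\mu$ and $\lambda$ with $s:=\lambda(1-\rho)^2-\nu>0$. In an orthonormal basis $u_1,\dots,u_N$, define
$$(Bv)_1=\sqrt\lambda\,v_1,\qquad(Bv)_{j+1}=\sqrt\lambda\,(v_{j+1}-\rho v_j),\qquad x^*=\sum_{j=1}^N\rho^{j-1}u_j.$$
Let $A=B^TB$ and $S=A-\nu I$. Both matrices are tridiagonal, $S\succeq sI$, $A\preceq4\lambda I$ and $Ax^*=\lambda u_1$.

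Let $P_k$ be the orthogonal projector onto $V_k=\operatorname{span}(u_1,\dots,u_k)$. The coordinates of $x^*$ decrease, so
$$\|x^*-P_Tx^*\|\ge\sqrt{1-T/N}\,\rho^T\|x^*\|.\tag{1}$$

For $1\le k\le N$, put
$$W_k=V_{k-1}+\operatorname{span}(x^*)=\{w:w_{j+1}=\rho w_j\text{ for }k\le j<N\}.$$
Then $AW_k\subseteq V_k$. Let $\Pi_k$ be the $S$-orthogonal projector onto $W_k$, and define
$$M_k=S\Pi_k=\Pi_k^TS\Pi_k,\qquad\Gamma_k=\nu I+M_k,\qquad\hat\Gamma_k=\nu I+P_kM_kP_k.$$
The true Hessian will be close to $\Gamma_k$, and the oracle will report a multiple of $\hat\Gamma_k$. In a larger space we extend $M_k$ and $P_k$ by zero. The next lemma is unaffected by this extension.

**Lemma 8** *For all $k$ and $v$,*
$$\|\Gamma_k-\hat\Gamma_k\|\le\frac{\nu\rho}{\sqrt{1-\rho^2}}\Big(1+\frac{2\nu}s\Big),\tag{2}$$
$$\big|\|v\|_{\Gamma_k}-\|v\|_{\hat\Gamma_k}\big|\le\rho\sqrt{\nu/s}\,\|v\|_{\hat\Gamma_k}.\tag{3}$$

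**Proof** Drop the index $k$ from the matrices. Let $Q=I-P$, $\tau=\sum_{j>k}\rho^{j-k}u_j$ and $b=\sqrt{1+\|\tau\|^2}$. Then $\|\tau\|\le\rho/\sqrt{1-\rho^2}$, or equivalently $\|\tau\|\le\rho b$. Each $w\in W_k$ satisfies
$$Qw=w_k\tau,\qquad QSw=-\nu w_k\tau,\qquad b|w_k|\le\|w\|\le\|w\|_S/\sqrt s.$$
If $r=Qr$ and $w=\Pi r$, then $\|w\|_S^2=w^TSr=-\nu w_k\tau^Tr$. Therefore
$$\|\Pi r\|_S\le\frac{\nu\rho\|r\|}{\sqrt s},\qquad|(\Pi r)_k|\le\frac{\nu\|r\|}{sb}.\tag{4}$$

The two norms in (3) are the lengths of $(\sqrt\nu v,S^{1/2}\Pi v)$ and $(\sqrt\nu v,S^{1/2}\Pi Pv)$. They differ by at most $\|\Pi Qv\|_S$, so (4) gives (3).

For (2), write $v=(Pv+v_k\tau)+r$. The first term lies in $W_k$, and $r=Qv-v_k\tau$ has norm at most $b\|v\|$. By (4), $|(\Pi v)_k-v_k|\le(\nu/s)\|v\|$. Thus $a=\Pi^Tu_k$ satisfies $\|a-u_k\|\le\nu/s$. Since $QM=-\nu\tau a^T$,
$$M-PMP=QM+PMQ=-\nu(\tau a^T+Pa\tau^T).$$
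Finally, $\tau\perp u_k$ gives $\|\tau u_k^T+u_k\tau^T\|=\|\tau\|$, and (2) follows. ■

### B.2. Realization by Hinge Losses

**Lemma 9** *Let $L\ge9\lambda$, $N>T$, $d=N+T+1$ and $b,\varepsilon>0$. For every deterministic algorithm there are orthonormal $u_1,\dots,u_N\in\mathbb R^d$ and a conic hinge objective $F$ with the following properties. It has $O(dT)$ terms and minimizer $x^*$, and it satisfies Assumptions 1 and 2. When each query $x_t$ is answered with $(F(x_t),\nabla F(x_t),b\hat\Gamma_{k_t})$, for an index $k_t$ determined by $x_t$:*

1. *$F$ is quadratic near $x_t$, and $\|\nabla^2F(x_t)-\Gamma_{k_t}\|\le\varepsilon$;*
2. *the output is orthogonal to $u_{T+1},\dots,u_N$.*

**Proof** Extend $S$ by zero. Write $e=x-x^*$ and
$$q(x)=\tfrac12e^T(\nu I+S)e=\tfrac12x^T(\nu I+S)x-\lambda u_1^Tx+\tfrac\lambda2.$$

*Fixing the run.* On receiving $x_t$, choose $u_t$ orthogonal to $x_1,\dots,x_t$ and to the earlier $u_j$. At the end, choose the remaining $u_j$ orthogonal also to the output. Let $k_t\le t$ be the least $k\ge1$ such that $x_t\perp u_j$ for all $j\ge k$. Answer with $(q(x_t),\nabla q(x_t),b\hat\Gamma_{k_t})$. Since $S$ is tridiagonal, this answer involves only $u_1,\dots,u_t$. It remains to build $F$ consistent with these answers.

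*Matching the Hessians.* Take an $S$-orthonormal basis $w_1,\dots,w_N$ of the chain whose first $k$ vectors span $W_k$ for every $k$. With $c_j=Sw_j$, we have $M_k=\sum_{j\le k}c_jc_j^T$ and $M_N=S$.

The chain component of $e_t=x_t-x^*$ lies in $W_{k_t}\setminus W_{k_t-1}$, where $W_0=\{0\}$. Hence $c_j^Te_t$ vanishes for $j>k_t$ and is nonzero for $j=k_t$. Put
$$c_j(h)=\sum_{l\ge j}h^{l-j}c_l,\qquad\ell(e)=-u_N^Te.$$
Then $\ell(e_t)=\rho^{N-1}>0$ for all $t$. Define
$$F_h(x)=\frac\nu2\|e\|^2+\frac12\sum_{j=1}^N\sum_\pm\big(\pm c_j(h)^Te-h^N\ell(e)\big)_+^2.$$

For $j>k_t$, both hinge arguments are negative at $x_t$. For $j\le k_t$, the quantity $c_j(h)^Te_t$ is a nonzero polynomial in $h$ of degree less than $N$. So for small $h>0$, one argument is positive and the other is negative. As $h\to0$,
$$\nabla^2F_h(x_t)\to\Gamma_{k_t},\qquad\nabla F_h(x_t)\to\Gamma_{k_t}e_t=\nabla q(x_t).$$
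Also, every Hessian of $F_h$ is at most $\nu I+2S+o(1)I\preceq(8\lambda+o(1))I$.

*Matching the gradients exactly.* Discard repeated queries. The $e_t$ then lie on distinct lines, because $\ell(e_t)$ is a nonzero constant. We claim that the tuples $\big((a^Te_t)_+a\big)_t$, over all $a$ orthogonal to no $e_t$, span the space of all tuples of vectors.

Suppose that $\sum_t(a^Te_t)_+\,a^Tv_t=0$ for all such $a$. On each chamber cut out by the hyperplanes $e_t^\perp$, this sum is a polynomial in $a$, which must be the zero polynomial. Two chambers adjacent across $e_t^\perp$ give polynomials that differ by $(a^Te_t)(a^Tv_t)$. Hence $v_t=0$, proving the claim.

There are therefore at most $dT$ fixed vectors $a_i$, orthogonal to no $e_t$, and coefficients $\alpha_i(h)\to0$ such that
$$F=F_h+\sum_i\alpha_i(h)(a_i^Te)_+^2$$
satisfies $\nabla F(x_t)=\nabla q(x_t)$ for all $t$. Euler's identity gives $F(x_t)=q(x_t)$. Property 1 and Assumption 2 hold for small $h$.

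*The form of $F$.* For $\alpha_i<0$, use $\alpha_iz_+^2=|\alpha_i|(-z)_+^2-|\alpha_i|z^2$. This writes $F$ as a sum of squared hinges and a quadratic with Hessian $\nu I-o(1)\succ\mu I$. That quadratic equals $\frac\mu2\|x\|^2$ plus a constant plus $d$ squares of affine functions. Each square is a sum of two squared hinges. ■

**Proof of Theorem 2** Take $\lambda=L/9$ and $\nu=(1+\beta/3)\mu$. The bound on $\kappa$ gives $\lambda(1-\rho)^2\ge7\nu/\beta$, so $s\ge6\nu/\beta$. Since $\mu\rho/\sqrt{1-\rho^2}=\delta/(1+\beta)$, the right side of (2) is at most
$$\delta(1+\beta/3)^2/(1+\beta)<\delta.$$
Apply Lemma 9 with $b=1$ and small $\varepsilon$, and let the oracle be exact at all points that are not queried. Then (A) holds, and (1) gives the bound. ■

## Appendix C. Proof of Theorem 3

### C.1. Changing the Hessian Without Being Detected

A randomized algorithm can avoid the thin cones of Lemma 9. We instead change the Hessian by fast oscillations, and hide their effect on the gradient under a small random perturbation.

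Fix an invertible matrix $\Lambda$, vectors $c_1,\dots,c_n$, smooth functions $\chi_j$ from the unit sphere to $[0,1]$, and $m\ge2$. For $y\ne0$, write $\omega=y/\|y\|$ and $Q_\omega=I-\omega\omega^T$. Let $\psi$ be smooth and 1-periodic, such that $1+\psi''$ takes values in $[0,m]$ and vanishes outside a fraction $2/m$ of each period.

Let $p_0,\dots,p_n$ be independent copies of
$$p(y)=\|y\|^2\sum_{l=0}^{2T}\langle Z_l,\omega^{\otimes l}\rangle,$$
where the tensors $Z_l$ have independent standard Gaussian entries. The law of $p$ is orthogonally invariant. Polynomials of degree $2T$ interpolate arbitrary values and gradients at $T$ distinct points. Hence the gradients of $p$ on $T$ distinct rays form a nondegenerate Gaussian vector.

Define
$$\phi_j(\omega)=\frac{c_j^T\omega}{h^2}+\frac{p_j(\omega)}h,\qquad\xi_j=1+\psi''(\phi_j),$$
$$\Phi_0(y)=\tfrac12\|y\|^2+\sigma p_0(\Lambda y),\qquad\Phi_h(y)=\Phi_0(y)+h^4\|y\|^2\sum_j\chi_j(\omega)\psi(\phi_j(\omega)).$$

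Consider a procedure that chooses $T$ points adaptively. In the *real experiment* it is shown $\Phi_h$, $\nabla\Phi_h$ and $\xi$ at each point. In the *ideal experiment* it is shown $\Phi_0$, $\nabla\Phi_0$ and a vector $\xi$ computed from independent uniform phases, drawn afresh for each new ray.

**Lemma 10** *(a) For each $\varepsilon>0$ there is $\sigma>0$, depending only on $\varepsilon,d,T$ and a bound on $\|\Lambda\|$, such that for all small $h$, with probability at least $1-\varepsilon$,*
$$\Big\|\nabla^2\Phi_h(y)-I-\sum_j\chi_j(\omega)(\xi_j-1)Q_\omega c_jc_j^TQ_\omega\Big\|\le\varepsilon\quad\text{for all }y\ne0.\tag{5}$$

*(b) For a fixed procedure and fixed $\sigma>0$, the real transcript converges to the ideal one in total variation as $h\to0$.*

**Proof** On the unit sphere, the gradient of $y\mapsto\phi_j(\omega)$ is $Q_\omega c_j/h^2+O(1/h)$, and its Hessian is $O(1/h^2)$. So $w_h=\Phi_h-\Phi_0$ has gradient $O(h^2)$ there, and its Hessian is the sum in (5) plus $O(h)$. The implied constants are almost surely finite. Choosing $\sigma$ small proves (a).

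For (b), we may fix the procedure's random seed, by dominated convergence. By homogeneity and Euler's identity, we may assume that it chooses distinct unit vectors $\omega_t$ and observes the gradient and the phases modulo 1.

We use induction on $t$. The points $\omega_1,\dots,\omega_t$ are functions of the first $t-1$ observations, whose law converges. Outside an event of arbitrarily small probability, their mutual distances are therefore bounded below uniformly for small $h$. By compactness, the Gaussian covariances at such points are uniformly nondegenerate.

Condition on the gradients of $p_0(\Lambda\,\cdot),p_1,\dots,p_n$ at the first $t-1$ points. These determine the earlier observations. Each point is a function of earlier data, so the usual formulas for Gaussian conditioning apply.

The phases $\phi_j(\omega_t)$ are then independent Gaussians with variance of order $h^{-2}$. Modulo 1 they tend to uniform in total variation, uniformly in their means.

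Condition also on the gradients of $p_1,\dots,p_n$ at $\omega_t$. The observed gradient is now Gaussian. Its covariance is the one that the ideal experiment assigns to the same earlier observations. Its mean differs from the ideal mean by $O(\sup_{\|y\|=1}\|\nabla w_h(y)\|)$, which tends to zero. The two conditional laws of observation $t$ thus approach each other in total variation, in probability. This completes the induction. ■

### C.2. The Lower Bound

Choose $\rho<\rho_*$ and $N>T$ with $\sqrt{1-T/N}\rho^T>(1-\beta)\rho_*^T$. Then choose $\nu>\mu$ and $\lambda$ so that the right side of (2) is some $\delta_0<\delta$.

Work in $\mathbb R^d=\mathbb R^N\otimes\mathbb R^D$, with $B$, $A$ and $S$ acting on all $D$ copies of $\mathbb R^N$. Place $u_j$, $x^*$ and $W_k$ in the first copy $\mathbb R^N\otimes f$, where $f$ is a unit vector. Extend $M_k$ and $P_k$ by zero. Write $x=x'+x''$ for the components in the first copy and orthogonal to it.

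**Step 1: the Hessian and its surrogate.** Fix a small $\zeta\in(0,1)$. For $e=x-x^*\ne0$, let $k$ be the least index with $\operatorname{dist}(e',W_k)\le\zeta\|e''\|$. Put $J(r)=Srr^TS/(r^TSr)$ and $J(0)=0$, and define
$$\Gamma(e)=\Gamma_k+J(e-\Pi_ke'),\qquad\hat H(x)=\hat\Gamma_k+J(x-P_{k-1}x).$$
The matrix $\Gamma(e)-\nu I$ is $S$ times the $S$-orthogonal projector onto $W_k+\operatorname{span}(e)$. Thus $\Gamma(e)$ depends only on the ray of $e$, and
$$\nu I\preceq\Gamma(e)\preceq A,\qquad\Gamma(e)e=Ae.\tag{6}$$

Call $x$ *regular* if $|u_N^Tx|\le\zeta\|x''\|$. On $\mathbb R^N$, the seminorms $\|v-P_{k-1}v\|$ and $\operatorname{dist}(v,W_k)+|v_N|$ have the same kernel, so they are equivalent. Moreover $x^*\in W_k$. For regular $x$, both arguments of $J$ are therefore within $C\zeta\|x''\|$ of $x''$, with $C$ independent of $D$.

The map $J$ is scale invariant and Lipschitz near the unit sphere, again uniformly in $D$. We may therefore fix $\zeta$ so small that
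$$\|\hat H(x)-\Gamma(e)\|\le(\delta_0+\delta)/2\quad\text{for all regular }x,\tag{7}$$
and also $\sqrt{1-T/N}\rho^T\ge(1+\zeta)(1-\beta)\rho_*^T$.

**Step 2: the ideal experiment is hard.** Take $\Lambda=I$ and any $\sigma>0$. Run the algorithm on $\Phi_0(Be)$ with surrogate $\hat H$, after applying a uniformly random orthogonal map $U$ to the instance. We describe the queries $x_t$ and the output $x_{T+1}$ in the unrotated coordinates.

Put $y_t=Be_t$ and $n_t=\nabla p_0(y_t)$. The gradient is $g_t=B^T(y_t+\sigma n_t)$. With $k_t$ the index of $e_t$, define $\mathcal K_0=\{0\}$ and
$$\mathcal K_t=\mathcal K_{t-1}+\operatorname{span}(x_t,Ax_t,g_t)+V_{k_t}.$$
This space contains the range of $\hat H(x_t)-\nu I$. The first $t$ answers are thus determined by $(x_i,n_i)_{i\le t}$ and the restriction of $U$ to $\mathcal K_t$.

Expose $U$ and $p_0$ only through these data. They remain conditionally independent, and $U$ remains uniform among the maps with the exposed restriction. So the component of $x_{t+1}$ orthogonal to $\mathcal K_t$, if nonzero, has a uniform direction. By invariance of $p_0$, the same holds for the component of $n_t$ orthogonal to $y_1,\dots,y_t,n_1,\dots,n_{t-1}$.

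Realize these $2T+1$ directions as projections of independent standard Gaussian vectors. Let $Y\subseteq\mathbb R^D$ be the span of their $N(2T+1)$ blocks, and let $\mathcal Z=\mathbb R^N\otimes Y$. This space is invariant under $A$ and $B^T$. Hence
$$x_{t+1}\in\mathcal K_t+\mathcal Z,\qquad g_t\in\operatorname{span}(Ae_1,\dots,Ae_t)+\mathcal Z.\tag{8}$$

The projection of $f$ on $Y$ has expected squared norm at most $N(2T+1)/D$. Fix $D$ so that its norm is at most $\zeta/2$ with probability at least $1-\beta/2$.

On this event, let $x\in V_{t-1}+\mathcal Z$. Its blocks of index $j\ge t$ lie in $Y$, so
$$\|x'-P_{t-1}x'\|\le\zeta\|x''\|.\tag{9}$$
In particular, $x$ is regular and its index is at most $t$. Induction with (8) and $Ax^*=\lambda u_1$ now gives $x_t\in V_{t-1}+\mathcal Z$ and $\mathcal K_t\subseteq V_t+\mathcal Z$. So all queries are regular. Applied to the output, (9) gives
$$\|x^*-P_Tx^*\|\le(1+\zeta)\|x_{T+1}-x^*\|.$$
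By (1), the output has error at least $(1-\beta)\rho_*^TR$.

**Step 3: a true instance.** Fix a small $\varepsilon$, take $\sigma$ from Lemma 10(a), and put $m=dT/\varepsilon$. Let
$$E(\omega)=I-B^{-T}\Gamma(B^{-1}\omega)B^{-1}.$$
By (6), $0\preceq E(\omega)\preceq I$ and $E(\omega)\omega=0$.

Partition the sphere into finitely many Borel sets of diameter at most $\varepsilon$, on each of which $E$ varies by at most $\varepsilon$. By inner regularity, these sets have compact subsets $\Omega_i$ whose union contains the directions of all nonzero $y_t$ in Step 2 with probability at least $1-\varepsilon$.

Choose smooth cutoffs $\chi_i$ equal to 1 on $\Omega_i$, with disjoint supports of diameter at most $2\varepsilon$. Pick $\omega_i\in\Omega_i$ and write $E(\omega_i)=\sum_{j=1}^dc_{ij}c_{ij}^T$. Build $\Phi_h$ from the pairs $(c_{ij},\chi_i)$, and put $F(x)=\Phi_h(Be)$.

When (5) holds, on the support of $\chi_i$ we have
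$$\nabla^2\Phi_h=I-\chi_iE(\omega_i)+\chi_i\sum_j\xi_{ij}Q_\omega c_{ij}c_{ij}^TQ_\omega+O(\varepsilon).$$
Outside the supports, the Hessian is $I+O(\varepsilon)$. By (6), for small $\varepsilon$ the conic function $F$ satisfies Assumptions 1 and 2 with $L=4\lambda(m+1)$. Neither $d$ nor $L$ depends on the algorithm.

Suppose that $x$ is regular, its direction lies in $\Omega_i$, and $\xi_{ij}=0$ for all $j$. Then $\nabla^2F(x)=\Gamma(e)+O(\lambda\varepsilon)$, so $\hat H(x)$ satisfies (A) by (7). In the ideal experiment, the probability that some query meets a nonzero $\xi_{ij}$ of its own cell is at most $2dT/m=2\varepsilon$.

Let the oracle return $\hat H(x)$ where it satisfies (A), and an exact generalized Hessian elsewhere. Apply Lemma 10, counting $U$ as part of the seed. For small $h$, with probability at least $1-\beta/2-5\varepsilon$, the bound (5) holds, every query is answered with $\hat H$, and the output has the error found in Step 2. Take $\varepsilon\le\beta/10$. Averaging yields one choice of $U$ and the $p_j$ for which the theorem holds. ■

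## Appendix D. Proof of Theorem 5

**Part (a).** Let $\varphi(t)=F(x^*+te)-F(x^*)$. For almost every $e$, the Hessian exists at almost every point of the segment, and there Assumption 3 gives $|t\varphi''(t)-\varphi'(t)|\le\gamma t^2\|e\|^3$. Integrating over $[0,1]$ gives
$$\varphi'(1)\le2\varphi(1)+\gamma\|e\|^3/3.$$
By continuity this holds for all $e$.

Let $y=x^*+e$ and $r=\sqrt{2\varphi(1)/\mu}\ge\|e\|$, and suppose that $\gamma r\le\eta\mu/2$. By Assumption 3,
$$\|e\|_G^2\le\mu r^2+\tfrac43\gamma r^3\le\tfrac53\mu r^2.$$
Guarantee (R) gives $\|(I-H^{-1}G)e\|_G\le\eta\|e\|_G$ and $\|H^{-1}\|\le1/\mu$. Therefore
$$\|y-H(y)^{-1}\nabla F(y)-x^*\|\le\sqrt{5/3}\,\eta r+\gamma r^2/\mu\le2\eta r.$$

Put $z=8\eta\sqrt\kappa$ and $n=\lceil z\rceil$. A cycle starts at $x$, takes $n-1$ accelerated gradient steps to reach $y$, and then takes the step above. The standard bound
$$F(y)-F(x^*)\le2L\|x-x^*\|^2/n^2$$
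(Beck and Teboulle, 2009, Theorem 4.4; for $n=1$ it follows from Assumption 2) gives $r\le2\sqrt\kappa\|x-x^*\|/n\le\|x-x^*\|/(4\eta)$. So the condition on $r$ holds whenever $\|x-x^*\|\le R$. Each cycle then uses $n$ queries and contracts the distance by the factor $z/(2n)$.

If $z\le1$, this factor is at most $(1+1/z)^{-1}$ per query. If $z>1$, it is at most $1/2$ per $n\le2z$ queries, and $(1+1/(4z))^{2z}<2$. Returning the end of the last complete cycle proves (a).

**Part (b).** We use the following fact here and in Appendix E. Suppose that $\hat\Gamma\succeq\mu I$ and
$$\big|\|v\|_\Gamma-\|v\|_{\hat\Gamma}\big|\le\frac\eta5\|v\|_{\hat\Gamma}\ \text{ for all }v,\qquad\|G-\Gamma\|\le\frac{\eta\mu}{20}.\tag{10}$$
Then $(1-\eta/2)\hat\Gamma\preceq G\preceq(1+\eta/2)\hat\Gamma$, so $H=(1+\eta/2)\hat\Gamma$ satisfies (R).

Take $\lambda=L/9$, $\nu=2\mu$, $N=2T$ and $\rho/(1-\rho)=\eta\sqrt\kappa/30$. Since $\kappa\ge64$, we have $1/(1-\rho)\le\sqrt\kappa/6$. Hence $\lambda(1-\rho)^2\ge4\mu$ and $s\ge\lambda(1-\rho)^2/2$. It follows that
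$$\rho\sqrt{\nu/s}\le\frac{\rho}{1-\rho}\cdot\frac6{\sqrt\kappa}=\frac\eta5.$$
Apply Lemma 9 with $b=1+\eta/2$ and $\varepsilon=\eta\mu/20$, and let the oracle be exact away from the queries. By (3) and (10) it satisfies (R), and (1) gives the bound. ■

## Appendix E. Proof of Theorem 6

### E.1. The Upper Bound

**Lemma 11** *Given a cube $\mathcal C_0$ and $\tau,\zeta>0$, there is a distribution over subcubes $\mathcal C$ with the following property. For every $F$ satisfying Assumption 2, with probability at least $1-\zeta$,*
$$\|\nabla F(y)-\nabla F(z)-A(y-z)\|\le\tau Lh\quad\text{for all }y,z\in\mathcal C.$$
*Here $h$ is the side of $\mathcal C$, and $A$ is the average of $\nabla^2F$ over $\mathcal C$.*

**Proof** Let $\mathcal C_{j+1}$ be a uniformly chosen one of the $n^d$ congruent children of $\mathcal C_j$. The averages $A_j$ of the Hessian form a martingale, so
$$\sum_j\mathbb E\|A_{j+1}-A_j\|_F^2\le dL^2.$$
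Take $\mathcal C=\mathcal C_j$ with $j$ uniform in $\{0,\dots,J-1\}$ and $J\ge dn^{d+2}/\zeta$. By Markov's inequality, with probability at least $1-\zeta$ the average over every child of $\mathcal C$ is within $L/n$ of $A$.

Suppose that $y$ and $z$ differ only in coordinate $i$. Cover their segment by a row of children, of length $l\le h$ with $\big|l-|y_i-z_i|\big|\le2h/n$. The means of $\nabla F$ over the two end faces differ by $l$ times the $i$-th column of the average Hessian of the row. These means are within $L\sqrt d\,h/n$ of $\nabla F(y)$ and $\nabla F(z)$. The error is therefore at most $5\sqrt d\,Lh/n$. Sum over the coordinates and take $n\ge5d^{3/2}/\tau$. ■

**Proof of Theorem 6(a)** Let $g=\nabla F(x_0)$, and stop if $g=0$. Let $\mathcal C_0$ be centered at $x_0$, with diameter $\varrho=\epsilon\|g\|/(4\kappa L)\le\epsilon R/(4\kappa)$. Draw $\mathcal C$ by Lemma 11, with failure probability $\zeta/2$. For almost every $x\in\mathcal C$,
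$$\|g-\nabla^2F(x)(x_0-x^*)\|\le2L\varrho+\gamma(R+\varrho)^2.$$
Averaging gives $\|x_0-A^{-1}g-x^*\|\le\epsilon R/2+2\gamma R^2/\mu$. It remains to compute $A^{-1}g$ to within $\epsilon R/2$. A gradient difference from the center of $\mathcal C$ yields any product $Av$ with error at most $2\tau L\|v\|$.

Query $m=\lceil(\kappa\log(d/\zeta))^{1/3}\rceil$ independent uniform points of $\mathcal C$. Let $G_i$ and $H_i$ be their Hessians and surrogates, so that $\mathbb EG_i=A$. Put
$$X_i=2(H_i^{-1}+I/L)^{-1},\qquad\alpha=\frac{CL\log(d/\zeta)}m,\qquad P=\alpha I+\frac1m\sum_iX_i.$$
Then $G_i\preceq X_i\preceq2KG_i$ and $X_i\preceq2LI$.

We use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). It implies that the average of $m$ i.i.d. positive semidefinite matrices, with mean $I$ and norm at most $b$, lies between $I/2$ and $2I$ except with probability $2de^{-m/(8b)}$.

If $\alpha<L$, apply it to $G_i+\alpha I$ and to $X_i+\alpha I$, each normalized by its mean, with $b=3L/\alpha$. For a large absolute constant $C$, with probability at least $1-\zeta/2$,
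$$A/2\preceq P\preceq4KA+3\alpha I\preceq(4K+3Cm^2)A.$$
If $\alpha\ge L$, these inequalities hold surely.

Chebyshev iteration preconditioned by $P$ therefore reaches error $\epsilon R/4$ with $O((\sqrt K+m)\log(\kappa/\epsilon))$ exact products. Its length and coefficients are fixed in advance, and $\|A\|\le L$ and $\|P^{-1}\|\le2/\mu$. So $\tau$ can be fixed in advance such that the inexact products add at most $\epsilon R/4$ to the error. The number of queries does not depend on $\tau$.

Now let $F$ be a hinge objective. Each term with $a_i\ne0$ is active at one of two distant, opposite, generic points. Assumption 2 thus gives $\sum_i\|a_i\|^2\le dL$. A hyperplane meets an $O(d/n)$ fraction of the $n^d$ children of $\mathcal C_0$. On a uniformly chosen child, the expected oscillation of the Hessian is hence $O(d^2L/n)$.

For large $n$, with probability at least $1-\zeta$ this child satisfies the conclusion of Lemma 11, and the surrogate $P$ at its center satisfies $A/2\preceq P\preceq2KA$. Chebyshev iteration with this $P$ proves the last claim. ■

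### E.2. The Lower Bound

**Lemma 12** *There is an absolute constant $c_0>0$ with the following property. Let $Z$ be a $(d-1)\times d$ standard Gaussian matrix. A procedure is given $r\le d/2$ prescribed rows of $Z$ and computes $1\le k\le c_0d$ adaptive products $Z^TZv_i$. With probability at least $0.9$, a unit vector spanning $\ker Z$ has distance at least $c_0$ from $V=\operatorname{span}(v_1,\dots,v_k)$.*

**Proof** Let $Z_1$ hold the given rows and $Z_2$ the other $p=d-1-r$. We may assume that the $v_i$ are orthonormal and that the products are taken with $Z_2^TZ_2$. Let $w_i$ be the Gram–Schmidt vectors of the $Z_2v_i$. In bases extending $(w_i)$ and $(v_i)$,
$$Z_2=\begin{pmatrix}X&Y\\0&\tilde Z\end{pmatrix},$$
where $X$ is $k\times k$ and upper triangular.

The first $i$ answers carry the same information as $Z_2^Tw_1,\dots,Z_2^Tw_i$. By rotation invariance and induction, the unexposed block remains standard Gaussian. Given the past, $Z_2^Tw_i$ equals $X_{ii}v_i$ plus an independent standard Gaussian vector orthogonal to $v_1,\dots,v_i$, where $X_{ii}^2\sim\chi^2_{p-i+1}$. In particular, $\tilde Z$ is standard Gaussian and independent of the transcript.

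Compare this with the *square model*, in which $Z_2$ has $p+1$ rows. The likelihood ratio of the two transcripts is $\prod_iX_{ii}/\mathbb EX_{ii}$. Since $(\mathbb E\chi_q)^2\ge q-1$, its second moment is at most
$$\prod_{i=1}^k\frac{p-i+1}{p-i}=1+\frac k{p-k}.$$
For small $c_0$, the transcripts are thus within $0.05$ in total variation.

Put $Jz=(-X^{-1}Yz,z)$ and $\mathcal N=\ker(Z_1J)$. Almost surely $\ker Z$ is a line, which forces $\dim\mathcal N=n:=d-k-r$. The two laws of the transcript are equivalent, so this holds in both models.

In either model, let $z$ be a unit minimizer of $\|\tilde Zz\|$ over $\mathcal N$, with a random sign. Given the transcript, $z$ is uniform on the sphere of $\mathcal N$. The two laws of $\|Jz\|$ are hence within $0.05$ of each other.

In the square model,
$$\|Jz\|\le\frac{\sigma_{\min}(\tilde Z|_{\mathcal N})}{\sigma_{\min}\binom{Z_1}{Z_2}}.$$
For a $q\times q$ standard Gaussian matrix, $\sqrt q\,\sigma_{\min}$ converges in law to a distribution on $(0,\infty)$ (Edelman, 1988). Since $n\ge d/3$, the ratio is at most an absolute constant $C$ with probability at least $0.95$.

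In the original model, $Jz$ spans $\ker Z$ and has distance 1 from $V$. Decreasing $c_0$ to at most $1/C$ finishes the proof. ■

**Proof of Theorem 6(b)** Let $d=C_0T$ for a large absolute constant $C_0$. Let $B$ be a $d\times d$ standard Gaussian matrix with rows $b_j^T$. Put $x^*=B^{-1}(0,\dots,0,1)^T$ and $y=B(x-x^*)$. Then $x^*$ spans the kernel of the first $d-1$ rows.

*A good event.* With probability at least $0.95$,
$$\|B\|\le3\sqrt d,\qquad\operatorname{tr}(BB^T)^{-1}\le Cd,\qquad\max_j[(BB^T)^{-1}]_{jj}\le C\log d.\tag{11}$$

The first bound is standard. For the others, the eigenvectors of $(BB^T)^{-1}$ form a uniformly random orthogonal matrix, independent of the eigenvalues. Given eigenvalues with sum $t$, a diagonal entry has mean $t/d$ and second moment at most $3t^2/d^2$. By the Paley–Zygmund inequality, it exceeds $t/(2d)$ with probability at least $1/12$. Unconditionally, its reciprocal is $\chi^2_1$. Thus
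$$\mathbb P(t>Cd)\le12\,\mathbb P(\chi_1^2<2/C),$$
which gives the second bound. The third follows because, with high probability, all squared entries of the eigenvector matrix are $O(\log d/d)$.

*The first term.* Take $F=\frac12\|y\|^2$ and $H=9dI$. On (11), a rescaling of this instance is admissible when $\min\{K,\kappa\}\ge9Cd^2$. Given $b_d$, which is independent of the other rows, each answer needs one product with $B^TB$. Add one product for the output and apply Lemma 12 with $r=0$. Averaging over $B$ yields a fixed hard instance.

*The second term.* By rescaling, assume that $\mu=c_1\eta^2/(d\log^2d)$ for a small absolute constant $c_1$. Let $E=2\mu(BB^T)^{-1}$ and $a=\eta/15$. On (11), $\|E\|\le a^2$.

Use the construction of Section C.1 with $\Lambda=B^T$, $m=d$, $\chi_j\equiv1$, and $c_j$ the columns of $(I-E)^{1/2}$. Put $F(x)=\Phi_h(y)$ and $\Xi=\operatorname{diag}(\xi_j)$. By (5), $\nabla^2\Phi_h$ is within $\varepsilon$ of
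$$\mathcal G=\omega\omega^T+Q_\omega EQ_\omega+Q_\omega(I-E)^{1/2}\,\Xi\,(I-E)^{1/2}Q_\omega.$$
We compare this with
$$\mathcal H=\omega\omega^T+E+Q_\omega\Xi Q_\omega.$$

The norms $\|v\|_{\mathcal G}$ and $\|v\|_{\mathcal H}$ are the lengths of
$$\big(\omega^Tv,\ E^{1/2}Q_\omega v,\ \Xi^{1/2}(I-E)^{1/2}Q_\omega v\big)\quad\text{and}\quad\big(\omega^Tv,\ E^{1/2}v,\ \Xi^{1/2}Q_\omega v\big).$$
The second components differ by at most $a|\omega^Tv|$. Hence $\mathcal G\succeq(1-a)^2E$. Also $\mathcal G\preceq dI$ and $B^TEB=2\mu I$. For small $\varepsilon$, $F$ is therefore $\mu$-strongly convex with a $9d(d+1)$-Lipschitz gradient. The assumed bound on $T$ makes this constant at most $\kappa\mu$.

Suppose that at most $C\log d$ of the $\xi_j$ are nonzero. Then (11) and the choice of $\mu$ give $\|\Xi^{1/2}E^{1/2}\|^2\le\operatorname{tr}(\Xi E)\le a^2$. Since
$$I-(I-E)^{1/2}=E^{1/2}\big(I+(I-E)^{1/2}\big)^{-1}E^{1/2},$$
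the third components differ by at most $a\|E^{1/2}Q_\omega v\|\le2a\|v\|_{\mathcal H}$. So the two norms differ by at most $\frac\eta5\|v\|_{\mathcal H}$.

By (10), for small $\varepsilon$ the matrix $\hat H=(1+\eta/2)B^T\mathcal HB$ satisfies (R) at such a point. Let the oracle return $\hat H$ where it satisfies (R), and an exact generalized Hessian elsewhere.

Now consider the ideal experiment with the answers $\hat H$. Its parameter $\sigma$ can be chosen independently of $B$. Put $g=B^Ty=B^TBx-b_d$. We have
$$\|y\|^2=x^TB^TBx-2b_d^Tx+1,\qquad\nabla_x\Phi_0=g+\sigma B^TB\nabla p_0(g),$$
$$B^T\mathcal HB=\frac{gg^T}{\|y\|^2}+2\mu I+\sum_j\xi_j\Big(b_j-\frac{y_jg}{\|y\|^2}\Big)\Big(b_j-\frac{y_jg}{\|y\|^2}\Big)^T.$$
Each answer can thus be computed from two products with $B^TB$, the row $b_d$, and the rows with $\xi_j\ne0$. Repeated rays are recognized from $g$.

Draw the $T$ vectors $\xi$ in advance, independently of $B$. Each entry is nonzero with probability at most $2/d$. With probability at least $0.95$, each vector has at most $C\log d$ nonzero entries, and together they involve at most $d/2$ rows. Apply Lemma 12 to these rows with $k=2T+1$, counting the output as a product. With conditional probability at least $0.9$, all queries and the output are at distance at least $c_0R$ from $x^*$.

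Finally, apply Lemma 10 for each $B$ satisfying (11) and integrate over $B$. For small $\varepsilon$ and $h$, with probability greater than $1/2$ the instance is admissible, every query is answered with $\hat H$, and $\|\hat x-x^*\|\ge c_0R$. Averaging yields a fixed instance. ■
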